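# The Forward Search in proportional dimension: a free boundary limit and a sharp masking threshold for normal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Forward Search detects anomalies by monitoring Mahalanobis distances while the fitting subset grows one unit at a time. We obtain the limit of this process for $n$ normal observations in dimension $v$, when $v/n\to\kappa\in(0,1)$. The initial subset is chosen independently of the data and has size $m_0\ge v+1$, with $m_0/n\to\gamma_0<1$. With probability tending to one, no unit ever leaves the subset. The standardized distances of the outside units behave like Brownian motions. Away from the two ends of the search, the plot of their minimum converges uniformly to a curve determined by Shiryaev's inverse first-passage problem. The usual order-statistic envelopes miss this curve late in the search. We then take a clean initial subset with $\gamma_0>\kappa$, and shift a fixed fraction of the other units by a vector of Mahalanobis length $\Delta$, where $\Delta^4/(v\log n)\to\lambda<\infty$. If $\lambda>2\gamma_0/(\gamma_0-\kappa)$, at most $\sqrt n$ outliers enter until the good units are nearly exhausted, and the plot has a peak. If $\lambda$ is below this value, the outliers enter at the same rate as the good units, and the plot has the same limit as for uncontaminated data.

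*Keywords:* Forward Search; High-dimensional data; Inverse first-passage problem; Mahalanobis distances; Masking; Statistically equivalent blocks

## 1. Introduction

The Forward Search (FS) fits a model to a growing subset of the data and looks for anomalies in plots of the quantities computed along the way [2,9]. For observations $y_1,\dots,y_n\in\mathbb R^v$, let $S_m$ be the subset of size $m$, with mean $\hat\mu_m$ and covariance matrix $\hat\Sigma_m$ (divisor $m$). The next subset consists of the $m+1$ units with the smallest distances
$$d_i^2(m)=(y_i-\hat\mu_m)'\hat\Sigma_m^{-1}(y_i-\hat\mu_m).\tag{1}$$
A step at which some unit leaves the subset is an *interchange*. The main diagnostic is the forward plot of $d^2_{\min}(m)=\min_{i\notin S_m}d_i^2(m)$, in which a peak announces the entry of outliers.

The distribution of this plot is hard to obtain, because each subset depends on all the earlier ones. Riani et al. [17] approximate it by envelopes based on order statistics and elliptical truncation. Johansen and Nielsen [10] prove weak convergence for the FS in regression, with a fixed number of regressors and a consistent start. Cerioli et al. [4] prove consistency and obtain the breakdown point of the multivariate estimators, for fixed $v$ and finitely many steps. Among the problems they leave open are the limit of the whole process, its behavior under mixture contamination, and its relation to the radius process [8], in which the estimates are never updated.

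These results keep the dimension fixed. The method is nevertheless used when $v/n$ is not negligible. For instance, Li and Jin [12] compare it with other procedures, in a study with $v/n=0.1$ and with shifted clusters at distances proportional to $v^{1/4}$. In this paper we answer the three questions above when $v$ is proportional to $n$. The answers have no counterpart in fixed dimension, since the estimators are no longer consistent and the distances never settle down.

Our null model is
$$M_0:\quad y_i\sim N_v(\mu,\Sigma)\ \text{ independently},\qquad i=1,\dots,n.\tag{2}$$
Throughout, the initial subset has size $m_0\ge v+1$ and is chosen independently of the observations, as in a random start. We may then take $S_{m_0}=\{1,\dots,m_0\}$. We put $N=n-m_0$ and assume
$$v/n\to\kappa\in(0,1),\qquad m_0/n\to\gamma_0\in[\kappa,1).\tag{3}$$
The minimal start $m_0=v+1$ is included. With $\tau_m=1-v/m$, the standardized distances are
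$$D_i(m)=\tau_m\,\frac{\tau_md_i^2(m)-v}{\sqrt{2v}},\qquad D_{\min}(m)=\min_{i\notin S_m}D_i(m).\tag{4}$$

To describe their limit, let $B$ be a standard Brownian motion and put $Y(\gamma)=B(1-\kappa/\gamma)$. For $\gamma_1\in(\gamma_0,1]$, let $\beta$ be the continuous function on $(\gamma_0,\gamma_1)$ such that
$$T=\inf\{\gamma>\gamma_0:Y(\gamma)\le\beta(\gamma)\}\quad\text{is uniform on }(\gamma_0,\gamma_1).\tag{5}$$
Finding $\beta$ is an instance of Shiryaev's inverse first-passage problem, which can also be written as a parabolic free boundary problem. Existence, uniqueness and continuity of its solution are known [1,5,6], and our proof gives them again in the cases we need. Define
$$K(\gamma)=-\frac1{\gamma-\kappa}\int_{\gamma_0}^{\gamma}\beta(t)\,dt,\qquad L(\gamma)=\beta(\gamma)+K(\gamma).\tag{6}$$
Theorem 1 shows that, under (2) and (3), $D_{\min}(\lfloor n\gamma\rfloor)$ converges to $L(\gamma)$ with $\gamma_1=1$, uniformly on compact subsets of $(\gamma_0,1)$. For the minimal start, $L$ is simply $\beta$ minus its running average.

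Our contamination model keeps the initial subset clean. For a fixed $\xi\in(0,1)$, the other units are independent with law
$$M_1:\quad y_i\sim\xi N_v(\mu,\Sigma)+(1-\xi)N_v(\mu+\delta,\Sigma),\qquad i>m_0.\tag{7}$$
We assume that $\Delta^2=\delta'\Sigma^{-1}\delta$ satisfies
$$\Delta^4/(v\log n)\to\lambda\in[0,\infty).\tag{8}$$
For $\gamma_0>\kappa$, Theorem 2 shows that the FS passes from complete masking to nearly perfect separation at $\lambda=2\gamma_0/(\gamma_0-\kappa)$. The reason is that about $\sqrt n$ outliers inside the subset suffice to hide all the others.

Inverse first-passage boundaries are known to arise from systems of independent Brownian particles subject to selection [11,15]. In the FS the particles are distances, and they move only because of the units that the algorithm selects. Controlling this feedback is the main difficulty.

Section 2 studies a search in which interchanges are forbidden. Section 3 shows that this search is the FS and proves the null limit. Contamination is treated in Section 4 and the envelopes in Section 5. Section 6 lists open issues, and two technical proofs are in the Appendix.

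## 2. Case 1: the search without interchanges

The *monotone search* keeps $S_m$ and adds the outside unit with the smallest distance. In all lemmas and proofs, $S_m$ refers to this algorithm. We work under (3), (7) and (8), which contain $M_0$ as the case $\Delta=0$.

By affine invariance we may write $y_i=(\zeta_i+\iota_i\Delta,\,z_i')'$. Here $\zeta_i\sim N(0,1)$, $z_i\sim N_p(0,I)$ with $p=v-1$, and $\iota_i\in\{0,1\}$ indicates an outlier. For $i>m_0$, let $P$ be the law of $\omega_i=(\iota_i,\zeta_i,z_i)$, and let $P_0,P_1$ be its conditional laws given the label. We write $P(f;R)$ for $\int_Rf\,dP$.

Put $x_i^\circ=(1,\zeta_i,z_i')'$ and $x_i=x_i^\circ+\iota_i\Delta e$, where $e$ is the second coordinate vector. The matrix with rows $x_i'$ is $(W,Z)$, where $W$ has two columns. For a subset $S$, define
$$M_S=\sum_{i\in S}x_ix_i',\qquad A_S=\sum_{i\in S}z_iz_i',\qquad k_S=\sum_{i\in S}\iota_i,$$
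and write $M_m,A_m,k_m$ when $S=S_m$. In formulas, $M_m$ always denotes this matrix, with $m\ge m_0$. Finally, let
$$q_m(\omega)=x'M_m^{-1}x,\qquad b_m=\min_{i\notin S_m}q_m(\omega_i),\qquad t_m=\operatorname{tr}A_m^{-1},\qquad s_m=\frac{(m-v)^2}{m\sqrt{2v}}.$$
Since $d_i^2(m)=mq_m(\omega_i)-1$,
$$D_i(m)=s_m\Big\{q_m(\omega_i)-\frac v{m-v}\Big\}+O(n^{-1/2}).\tag{9}$$
The search depends on the data only through the column space of $(W,Z)$.

We abbreviate "with probability tending to one" to w.h.p. We write $U_n=o_e(1)$ if, for every $a>0$, there is $c>0$ such that $\Pr(|U_n|>a)\le e^{-cn}$ for large $n$. Constants $c,C$ may change between occurrences and may depend on the parameter $\varepsilon$ below. The standard concentration inequalities we use are in [19], and the facts on Wishart matrices are in [16].

The first lemma holds for all subsets at once, so it is unaffected by the way the search selects them.

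**Lemma 1.** *For each $\varepsilon>0$ there are $c>0$ and events $E_n$, with $\Pr(E_n^c)\le e^{-cn}$ for large $n$, on which $\sum_ix_i^\circ x_i^{\circ\prime}\preceq c^{-1}nI$ and the following holds. If $S_{m_0}\subset S\subset S'$, $l=|S|\ge v+\varepsilon n$ and $m=|S'|$, then*
$$M_S\succeq c\,(nI+k_S\Delta^2ee'),\tag{10}$$
$$\Big|\operatorname{tr}A_S^{-1}-\frac v{l-v}\Big|\le n^{-1/4},\qquad n\Big|\operatorname{tr}(A_S^{-1}A_{S'}^{-1})-\frac{vm}{(l-v)(m-v)^2}\Big|\le n^{-1/4}.\tag{11}$$

**Proof.** See the Appendix. □

Put $m_*=\max(m_0,\lceil v+\varepsilon n\rceil)$. Let $\mathcal F_m$ be generated by the units in $S_m$, their indices and their order of entry. When we condition on $\mathcal F_m$, we use only the assertions of Lemma 1 that concern units in $S_m$. These define an $\mathcal F_m$-measurable event containing $E_n$.

The region not yet swept by the search is
$$R_m=\{\omega:\ q_l(\omega)>b_l\ \text{ for }m_0\le l<m\}.$$
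The next lemma is an instance of the statistically equivalent blocks of Tukey [18] and Fraser [7].

**Lemma 2.** *Given $\mathcal F_m$, the units outside $S_m$ are independent with law $P(\cdot\mid R_m)$. The variables $1-P(R_m)$, $m_0<m\le n$, are distributed as the order statistics of $N$ independent uniform variables.*

**Proof.** Suppose the first claim holds at step $m$. Then $b_m$ is the minimum of $n-m$ conditionally independent variables with a continuous law. Hence $P(R_{m+1})/P(R_m)$ is $\mathrm{Beta}(n-m,1)$ and independent of $\mathcal F_m$. Given the minimizing unit, the others are independent and further conditioned on $q_m>b_m$. This proves the first claim by induction. The products of these independent Beta variables have the stated joint law. □

Standard bounds for uniform order statistics now give
$$\max_m\big|P(R_m)-(n-m)/N\big|\ \text{ is both }o_e(1)\text{ and }O_p(n^{-1/2}),\tag{12}$$
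and, w.h.p.,
$$P(R_n)\ge n^{-2},\qquad P(R_l\setminus R_m)\ge\frac{m-l}{2N}\ \text{ whenever }m-l\ge n^{1/4}.\tag{13}$$
We shall often use the following consequence, obtained by a union bound over steps and units.

> (T) If the sets $H_m$ are $\mathcal F_m$-measurable and $P(H_m)\le n^{-9}$, then w.h.p. $\omega_i\notin H_m$ for all $m$ and all $i\notin S_m$.

We next fix the data and follow a new point $\omega$ along the search. Write
$$s_m\{q_m(\omega)-t_m\}=X_m(\omega)+\iota\,\theta_m+\rho_m(\omega),\tag{14}$$
where
$$X_m=s_m(z'A_m^{-1}z-t_m),\qquad\theta_m=s_m\Delta^2e'M_m^{-1}e,$$
and $\rho_m$ is the remainder. The corresponding boundary is $\tilde\beta_m=s_m(b_m-t_m)$.

**Lemma 3.** *The following statements hold uniformly over data sets in $E_n$, for $m_*\le l\le m\le n$, and under each of $P$, $P_0$ and $P_1$.*

*(a) We have $0\le\theta_m\le C\sqrt n\,\Delta^2/(n+k_m\Delta^2)$. Outside a set of probability $n^{-10}$, $\max_m|\rho_m|\le n^{-1/5}$ and $\max_m|X_m|\le\log n$.*

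*(b) $X_m$ is a weighted sum of independent centered $\chi_1^2$ variables, with weights in $(0,Cn^{-1/2}]$ and variance $\tau_m+o(1)$. For $r>2$,*
$$\Big\|\max_{l\le j\le m}|X_j-X_l|\Big\|_{L^r}\le C_r\Big(\frac{m-l}n\Big)^{1/2}.\tag{15}$$

*(c) Let $\gamma'>\max(\gamma_0,\kappa+\varepsilon)$, and let $a=a_n$ be any unit vectors. The process $X_{\lfloor n\gamma\rfloor}$, $\gamma\in[\gamma',1]$, converges weakly in the uniform norm to $Y$. The convergence is joint with $(a'z,\zeta,\iota)$, which is independent of $Y$ in the limit.*

*(d) Let $l\ge n\gamma'$ and $R'=\{X_j+\rho_j>c_{j,\iota}\text{ for }l\le j<m\}$, for arbitrary numbers $c_{j,0},c_{j,1}$. The integrals over $R'$ of $(a'z)^2-1$, $a'z$, $\zeta a'z$ and $\iota a'z$ tend to zero, uniformly in these numbers and in $a$.*

**Proof.** See the Appendix. □

**Lemma 4.** *W.h.p., for all $m\ge m_*$ and $i\notin S_m$, we have $|X_m(\omega_i)|\le\log n$ and $|\rho_m(\omega_i)|\le n^{-1/5}$. Moreover, uniformly over $m\ge m_*$,*
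$$b_m=\frac v{m-v}+o(1),\qquad\tilde\beta_{m+1}\ge\tilde\beta_m-n^{-1/2}\log^3n.\tag{16}$$

**Proof.** The first statement follows from (T) and Lemma 3(a). With (11), (14) and $\theta_m=O(\sqrt{\log n})$, it gives the expansion of $b_m$.

Let $j$ enter at step $m$ and $i$ at step $m+1$. The Sherman–Morrison formula gives
$$b_{m+1}\ge b_m-(x_i'M_m^{-1}x_j)^2.$$
The vector $M_m^{-1}x_j$ is $\mathcal F_{m+1}$-measurable and has norm $O(n^{-1/2})$. The vector $M_m^{-1}e$ is $\mathcal F_m$-measurable and has norm $O(n^{-1})$. By (T), w.h.p. and for all $m$,
$$|x_i'M_m^{-1}x_j|\le|x_i^{\circ\prime}M_m^{-1}x_j|+\Delta|e'M_m^{-1}x_j^\circ|+\Delta^2e'M_m^{-1}e\le Cn^{-1/2}\log n.$$
The claim follows, because $t_m$ decreases, $b_m-t_m$ is bounded and $|s_{m+1}-s_m|\le Cn^{-1/2}$. □

We identify the boundary under either of two assumptions. In both, $\eta\in(0,1/10]$ is a constant.

**Assumption 1.** For every compact $J\subset(\gamma_0,1)$, w.h.p. $\theta_m\le n^{-\eta}$ for all $m/n\in J$. In this case we set $\gamma_1=1$ and $Q=P$.

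**Assumption 2.** With $\gamma_1=\gamma_0+\xi(1-\gamma_0)$, for every $\gamma\in(\gamma_0,\gamma_1)$, w.h.p. $P_1(R^c_{\lfloor n\gamma\rfloor})\le n^{-1/2-2\eta}$. In this case we set $Q=P_0$.

**Lemma 5.** *Under either assumption, (5) has a unique continuous solution $\beta$, and $\beta(\gamma)\to\infty$ as $\gamma\uparrow\gamma_1$. For every compact $J\subset(\gamma_0,\gamma_1)$,*
$$\max_{m/n\in J}|\tilde\beta_m-\beta(m/n)|\to0\quad\text{in probability}.$$
*If $m/n\to\gamma\in(\gamma_0,\gamma_1)$, the $Q$-law of $(X_{\lfloor n\cdot\rfloor},1_{R_m},\iota)$ converges in probability to the law of $(Y,1_{\{T>\gamma\}},\iota)$, with $\iota$ independent of $Y$. Here the processes are restricted to any compact subinterval of $(\gamma_0,1]$.*

**Proof.** By (12), (13) and the assumption, for $l/n,m/n\in J$ we have, w.h.p.,
$$Q(R_m)=\frac{\gamma_1-m/n}{\gamma_1-\gamma_0}+o(1),\qquad Q(R_l\setminus R_m)\ge\frac{m-l}{4n}\ \text{ if }m-l\ge n^{1/2-\eta}.\tag{17}$$
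Also, outside a set of $Q$-probability $n^{-10}$, the left side of (14) is within $2n^{-\eta}$ of $X_m$ for all $m/n\in J$.

By a diagonal argument, it suffices to consider a deterministic sequence of data sets for which these facts, and Lemmas 1 and 4, hold eventually for every $J$ and $\varepsilon$.

*Step 1: the boundary cannot fall quickly.* Fix $l<m$ in $nJ$, and let $\bar\beta(h)$ be the maximum of $\tilde\beta_j$ over $m-h\le j\le m$. Put $h_0=\lceil n^{1/2-\eta}\rceil$. By (16), $\bar\beta(h)\le\tilde\beta_m+o(1)$ for $h\le\min(h_0,m-l)$.

Now let $h_0\le h<h'\le\min(2h,m-l)$, and suppose that $\bar\beta(h')>\bar\beta(h)$. Take any point in $R_{m-h}\setminus R_m$. The left side of (14) exceeds $\bar\beta(h')$ at some step in $[m-h',m-h)$, and is at most $\bar\beta(h)$ at some step in $[m-h,m)$. Apart from the exceptional set, $X$ therefore oscillates on $[m-h',m]$ by at least
$$\bar\beta(h')-\bar\beta(h)-4n^{-\eta}.$$
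By (17), such points have probability at least $h/(4n)-n^{-10}$. By (15) with $r=4$, an oscillation of size $u>0$ has probability at most $C(h/n)^2u^{-4}$. Hence
$$\bar\beta(h')\le\bar\beta(h)+C(h/n)^{1/4}+4n^{-\eta}.$$
Summing over dyadic scales gives
$$\tilde\beta_l\le\tilde\beta_m+C\Big(\frac{m-l}n\Big)^{1/4}+o(1),\tag{18}$$
uniformly in $l<m$. The constant depends on $J$ only through its left endpoint.

*Step 2: subsequential limits.* Since $Q(R_{m+1})$ is bounded below, Chebyshev's inequality bounds $\tilde\beta_m$ from above on $nJ$. Every subinterval of $J$ removes a positive $Q$-mass, and $\max_m|X_m|$ is tight. So the maximum of $\tilde\beta_m$ over each subinterval is bounded below. Together with (18), applied on a larger interval, this shows that $\tilde\beta_m$ is bounded on $nJ$.

Take a subsequence along which $\tilde\beta_{\lfloor n\gamma\rfloor}$ converges for all rational $\gamma\in(\gamma_0,\gamma_1)$. By (18), the limit has one-sided limits everywhere and can jump only upwards. Let $\beta$ be its right-continuous version. Again by (18), if $m/n\to t$, then all limit points of $\tilde\beta_m$ lie in $[\beta(t-),\beta(t)]$.

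Let $\gamma'<\gamma$ be continuity points of $\beta$. Lemma 3(c) now gives
$$\min_{n\gamma'\le j<n\gamma}(X_j-\tilde\beta_j)\ \Rightarrow\ \min_{[\gamma',\gamma]}(Y-\beta),$$
jointly with $X$ and $\iota$. The limit has a density, being the sum of $Y(\gamma')$ and an independent variable. Ignoring the steps before $n\gamma'$ changes $R_{\lfloor n\gamma\rfloor}$ by $Q$-mass at most $(\gamma'-\gamma_0)/(\gamma_1-\gamma_0)+o(1)$.

Let $\gamma'\downarrow\gamma_0$ and use (17). It follows that $\beta$ satisfies (5), and that the asserted joint convergence holds along the subsequence.

*Step 3: continuity.* Suppose that $\beta(t-)<\beta(t)$, and fix $s\in(\gamma_0,t)$. The event $T>s$ has positive probability. On this event there is a continuous curve that starts at $Y(s)$, stays a positive distance above $\beta$ on $[s,t)$, and ends below $\beta(t)$. The process $Y$ follows this curve closely with positive probability. Then $T$ has an atom at $t$, which is impossible. Hence $\beta$ is continuous, and the convergence is locally uniform.

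If $\beta$ were bounded above near $\gamma_1$, the same argument would let $Y$ survive until $\gamma_1$ with positive probability. Thus $\beta$ is unbounded above there, and (18) gives $\beta(\gamma)\to\infty$.

*Step 4: uniqueness.* We use Loynes's argument [14]; see also [3]. Let $\beta_1,\beta_2$ be continuous solutions, with hitting times $T_1,T_2$, and put $T^*=\min(T_1,T_2)$. If $\beta_1(T^*)\ge\beta_2(T^*)$ then $T^*=T_1$, and otherwise $T^*=T_2$. The law of $T^*$ is therefore dominated, as a measure, by the uniform law, and so equals it. Hence $T_1=T_2=T^*$ almost surely, and
$$\beta_1(T^*)=Y(T^*)=\beta_2(T^*).$$
Since $T^*$ has full support, $\beta_1=\beta_2$. All subsequential limits thus agree. □

It remains to find the centering $t_m$. The bound (11) is too crude for this purpose, because selection changes $t_m$ on the scale $n^{-1/2}$ that we are studying. Affine invariance gives a closed equation for this change.

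**Lemma 6.** *For every $\gamma<1$, uniformly over $m_*\le m\le n\gamma$,*
$$s_m\Big(t_m-\frac v{m-v}\Big)=\frac N{m-v}\,P(X_m;R_m)+o_p(1).\tag{19}$$

**Proof.** Write $Z=UA^{1/2}$, with $A=Z'Z$. The Wishart matrix $A$ is independent of $(W,U)$, and the search is a function of $(W,U)$. So is $V_m=(U_{S_m}'U_{S_m})^{-1}$, where the subscript selects rows. We have $t_m=\operatorname{tr}(V_mA^{-1})$, and $\|V_m\|\le C$ on $E_n$.

Condition on $(W,U)$ and apply the concentration bound (A.1) of the Appendix. W.h.p., for all $m\ge m_*$,
$$(n-v)t_m=\operatorname{tr}V_m+O(\log n).$$
On the other hand,
$$\operatorname{tr}V_m=\sum_{i=1}^nz_i'A_m^{-1}z_i=p+(n-m)t_m+s_m^{-1}\sum_{i\notin S_m}X_m(\omega_i).$$
Solving for $t_m$ gives (19), with the sum in place of $NP(X_m;R_m)$.

By Lemma 2, the terms of the sum are conditionally independent. Their conditional fourth moments are bounded when $P(R_m)$ is bounded below. Their average therefore differs from its conditional mean by a fixed amount with probability $O(n^{-2})$. A union bound over $m$ and (12) complete the proof. □

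**Proposition 1.** *Under either assumption, the monotone search satisfies*
$$\max_{m/n\in J}|D_{\min}(m)-L(m/n)|\to0\quad\text{in probability}\tag{20}$$
*for every compact $J\subset(\gamma_0,\gamma_1)$, and $L(\gamma)\to\infty$ as $\gamma\uparrow\gamma_1$. Under Assumption 1, if $\gamma_0<\gamma'<\gamma<1$ and $\psi$ is bounded and Lipschitz for the uniform norm on $[\gamma',\gamma]$, then*
$$\frac1N\sum_{i\notin S_{\lfloor n\gamma\rfloor}}\psi\{D_i(\lfloor n\cdot\rfloor)\}\to\mathrm E\{\psi(Y+K);\,T>\gamma\}\quad\text{in probability}.\tag{21}$$

**Proof.** Let $m/n\to\gamma\in J$. Under Assumption 2, $P_1(X_m;R_m)\to0$, because $X_m$ is centered with bounded variance. Thus, under either assumption, Lemma 5 and uniform integrability give
$$\frac NnP(X_m;R_m)\to(\gamma_1-\gamma_0)\,\mathrm E\{Y(\gamma);T>\gamma\}=-\int_{\gamma_0}^\gamma\beta(t)\,dt.\tag{22}$$
The equality follows from optional stopping, since $Y(T)=\beta(T)$. The convergence is uniform on $J$, because it holds along all sequences of data sets and steps considered in the proof of Lemma 5.

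The left side of (19) therefore converges uniformly to $K$, and (20) follows from (9) and Lemma 5. By (22), $K(\gamma)\to0$ as $\gamma\uparrow\gamma_1$, so $L(\gamma)\to\infty$.

Under Assumption 1, Lemma 4 gives
$$D_i(l)=X_l(\omega_i)+K(l/n)+o_p(1),$$
uniformly over $n\gamma'\le l\le n\gamma$ and $i\notin S_l$. Then (21) follows from the conditional law of large numbers and Lemmas 2 and 5. □

## 3. Case 2: the search with interchanges allowed

The FS and the monotone search agree as long as $q_m(\omega_i)<b_m$ for every $i\in S_m$. We know that $b_m$ is close to $\kappa/(\gamma-\kappa)$ when $m/n$ is close to $\gamma$. The next lemma keeps all the inside units strictly below this value.

**Lemma 7.** *Let $m/n\to\gamma\in(\gamma_0,1)$ and $c_0>0$. If $\Delta=0$, and otherwise on the event $k_m\ge c_0n$,*
$$\max_{i\in S_m}q_m(\omega_i)\le(1-\kappa)\frac\kappa{\gamma-\kappa}+o_e(1).\tag{23}$$

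**Proof.** Exponential bounds survive a union over $i$, so fix $i$ and work on the event $i\in S_m$. Write $M_m^{-1}x_i=(\alpha',a')'$, with $\alpha\in\mathbb R^2$ and $a\in\mathbb R^p$. Put $u=W\alpha$, $w=Za$ and $h=q_m(\omega_i)$. Then
$$h=u_i+w_i=\sum_{j\in S_m}(u_j+w_j)^2\le1.$$
By (10) and the hypothesis, $|a|$, $|\alpha|$ and $\Delta|\alpha_2|$ are $O(n^{-1/2})$. Hence $\sqrt n\,u_j$ is a combination of $1,\zeta_j,\iota_j$ with bounded coefficients. In particular, $|u|\le C$ and $u_i=o_e(1)$.

We first claim that
$$\sum_{j\notin S_m}w_j^2=(n-m)|a|^2+o_e(1),\qquad\sum_{j\notin S_m}u_jw_j=o_e(1).\tag{24}$$
The vectors $\alpha$ and $a$ are $\mathcal F_m$-measurable. By Lemma 2 and Bernstein's inequality, it suffices to check the conditional means. Take $l=\lceil n\gamma'\rceil$ with $\gamma'$ close to $\gamma_0$. Then $R_m=R_l\cap R'$, where $R'$ has the form considered in Lemma 3(d). By Cauchy–Schwarz, replacing $R_m$ by $R'$ changes each integral in that lemma by at most $CP(R_l^c)^{1/2}$. By (12), this is arbitrarily small outside an event of exponentially small probability. This proves (24).

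Next, let $\Pi$ be the projection on the columns of $W$. Write $(I-\Pi)Z=U\tilde A^{1/2}$, with $\tilde A=Z'(I-\Pi)Z$. Given $W$, the matrices $\Pi Z$, $U$ and $\tilde A$ are independent, and $\tilde A$ is Wishart with $n-2$ degrees of freedom.

The vector $u+w$ depends only on the column space of $(W,Z)$. So $\tilde A^{1/2}a=U'(u+w)$ is a function of $(W,U)$, and $a$ is a function of $(W,U,\tilde A)$. Consequently,
$$|(I-\Pi)w|^2/|a|^2\sim\chi^2_{n-v},\qquad|\Pi w|^2/|a|^2\sim\chi_2^2.$$
It follows that $|w|^2=(n-v)|a|^2+o_e(1)$ and $u'w=u'\Pi w=o_e(1)$. Subtracting (24), we obtain
$$h\ge\sum_{j\in S_m}w_j^2+2\sum_{j\in S_m}u_jw_j=(m-v)|a|^2+o_e(1).$$

Finally, $z_i'(Z'Z)^{-1}z_i$ has the $\mathrm{Beta}(p/2,(n-p)/2)$ law, so it equals $\kappa+o_e(1)$. By Cauchy–Schwarz,
$$h^2=w_i^2+o_e(1)\le\kappa|w|^2+o_e(1)\le\kappa\,\frac{n-v}{m-v}\,h+o_e(1),$$
which gives (23). □

**Lemma 8.** *Let $\gamma_1\in(\gamma_0,1]$. Suppose that (23) holds, with $o_p(1)$ in place of $o_e(1)$, at $m=\lfloor n\gamma\rfloor$ for every $\gamma\in(\gamma_0,\gamma_1)$. Then w.h.p. the FS coincides with the monotone search for all $m\le n\gamma_1$.*

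**Proof.** The value $q_m(\omega_i)$ decreases in $m$. By (16), a unit that enters at step $l\ge m_*$ has
$$q_{l+1}(\omega_i)=b_l/(1+b_l)=v/l+o(1).$$
Choose $\gamma'\in(\gamma_0,\gamma_1)$ with $\gamma'-\gamma_0<\kappa$, and take $\varepsilon=(\gamma'-\gamma_0)/2$.

Consider first the steps $m\le n\gamma'$. All inside values are at most $\kappa/\gamma_0+o_p(1)$. This is trivial if $\gamma_0=\kappa$. If $\gamma_0>\kappa$, we decrease $\varepsilon$ so that $m_*=m_0$, and use the preceding display together with the Beta law of the initial leverages. We claim that, over these steps,
$$b_m\ge\kappa/(\gamma'-\kappa)-o_p(1),$$
a bound which exceeds $\kappa/\gamma_0$.

For $m\ge m_*$ the claim follows from (16). For $m<m_*$, replace each eigenvalue of $A_m$ by its maximum with $cn$, and call the inverse of the resulting matrix $G$. Then $q_m\ge z'Gz$, $\|G\|\le1/(cn)$, and $G$ is $\mathcal F_m$-measurable. On $E_n$, eigenvalue monotonicity gives $\operatorname{tr}G\ge t_{m_*}$. The Hanson–Wright inequality and (T) now yield $b_m\ge t_{m_*}-o(1)$, which proves the claim.

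Divide $[\gamma',\gamma_1]$ into finitely many intervals $[g,g']$ with $(1-\kappa)(g'-\kappa)<g-\kappa$. For $m/n\in[g,g']$, every inside value is at most
$$\max\Big\{\frac{\kappa(1-\kappa)}{g-\kappa},\frac\kappa g\Big\}+o_p(1)=\frac{\kappa(1-\kappa)}{g-\kappa}+o_p(1).$$
On the same interval, $b_m\ge\kappa/(g'-\kappa)-o_p(1)$, which is strictly larger. □

We can now state the null limit of the actual algorithm.

**Theorem 1.** *Assume (2) and (3), with an initial subset of size $m_0\ge v+1$ chosen independently of the data. Define $\beta,T,K,L$ by (5) and (6), with $\gamma_1=1$. Then the Forward Search has the following properties.*

*(a) With probability tending to one, there is no interchange at any step.*

*(b) The forward plot converges to $L$, in the sense of (20), on every compact subset of $(\gamma_0,1)$.*

*(c) The empirical law of the trajectories of the outside units converges to that of $Y+K$ killed on reaching $L$, in the sense of (21).*

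**Proof.** Lemmas 7 and 8 show that w.h.p. the two searches coincide, which gives (a). Since $\theta_m=0$, Assumption 1 holds, and Proposition 1 gives (b) and (c). □

One consequence is that the search never forgets its start. Consider two searches started from independent, uniformly chosen subsets. At step $\lfloor n\gamma\rfloor$, the second excludes $\gamma_0(1-\gamma)n+o_p(n)$ of the initial units of the first. By (a), all these units are still in the first subset. The two standardized plots have the same limit, but the subsets behind them remain different for every $\gamma<1$.

## 4. Robustness under contamination

We now determine how far a cluster of outliers must be from the good data for the FS to keep it out.

**Theorem 2.** *Assume (3), (7) and (8), with a clean initial subset and $\gamma_0>\kappa$. Put*
$$\lambda_c=\frac{2\gamma_0}{\gamma_0-\kappa}.$$

*(a) If $\lambda<\lambda_c$, all the conclusions of Theorem 1 hold with the same limits. For each $\gamma\in(\gamma_0,1)$, the number of outliers in the fitting subset satisfies*
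$$k_{\lfloor n\gamma\rfloor}/n\to(1-\xi)(\gamma-\gamma_0)\quad\text{in probability}.$$

*(b) If $\lambda>\lambda_c$, put $\gamma_1=\gamma_0+\xi(1-\gamma_0)$, the limiting proportion of good units. W.h.p. there is no interchange before step $n\gamma_1$. For each $\gamma\in(\gamma_0,\gamma_1)$, w.h.p. $k_{\lfloor n\gamma\rfloor}\le\sqrt n$. The forward plot satisfies (20) with this value of $\gamma_1$, and its limit tends to $+\infty$ as $\gamma\uparrow\gamma_1$.*

**Proof.** Put $\tau_0=1-\kappa/\gamma_0$, so that $\lambda_c=2/\tau_0$. Choose $\varepsilon$ so small that $m_*=m_0$.

*Part (a).* Choose $\eta\in(0,1/10]$ with $\lambda\tau_0/4<1/2-4\eta$. Since $M_m\succeq M_{m_0}$, and $1/(e'M_{m_0}^{-1}e)\sim\chi^2_{m_0-v}$,
$$\theta_m\le\frac{s_m}{s_{m_0}}\big\{\tau_0\sqrt{\lambda/2}+o_p(1)\big\}\sqrt{\log n}.$$
Hence, if $\gamma$ is close enough to $\gamma_0$, w.h.p.
$$\theta_m^2/(2\tau_m)\le(1/2-4\eta)\log n\qquad\text{for all }m\le n\gamma.$$

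By (12), $P(R^c_{\lfloor n\gamma\rfloor})$ is bounded below. Also, $\theta_m\ge0$ and $\max_m|X_m|$ is tight. There is therefore w.h.p. a step $m<\lfloor n\gamma\rfloor$ with $\tilde\beta_m\ge-C$. At this step we apply Lemma 3(a),(b) and the Berry–Esseen theorem, whose error is $O(n^{-1/2})$. We obtain
$$P_1(R^c_{\lfloor n\gamma\rfloor})\ge P(X_m\le-\theta_m-C-1)-n^{-10}\ge n^{-1/2+3\eta}.$$

For any fixed $\gamma<1$ and $l=\lfloor n\gamma\rfloor$, the number of outliers outside $S_l$ is conditionally binomial by Lemma 2. Subtracting it from the total number of outliers and using (12),
$$k_l=N(1-\xi)P_1(R_l^c)+O_p(\sqrt n).\tag{25}$$
Thus w.h.p. $k_{\lfloor n\gamma\rfloor}\ge n^{1/2+2\eta}$, for every $\gamma>\gamma_0$. Lemma 3(a) gives $\theta_m\le C\sqrt n/k_m$, so Assumption 1 holds.

By Lemma 5, $P_1(R_l^c)\to(\gamma-\gamma_0)/(1-\gamma_0)$, and (25) yields the stated proportion of outliers. In particular, the hypothesis of Lemma 7 holds w.h.p. Lemma 8 and Proposition 1 complete this part.

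*Part (b).* Choose $\eta\in(0,1/10]$ with $\lambda\tau_0/4>1/2+4\eta$, and put
$$k_*=n^{1/2-2\eta},\qquad\pi_*=n^{-1/2-3\eta}.$$
Fix $\gamma\in(\gamma_0,\gamma_1)$.

*Step 1: a few outliers do not affect exponential estimates.* Condition on the labels. Let $\mathcal G$ be the set of good units; w.h.p. $|\mathcal G|=\gamma_1n+O(n^{2/3})$. If $\mathcal K$ is the set of outliers in $S_m$, the search up to $S_m$ is the same as the search run on $\mathcal G\cup\mathcal K$ alone.

For a fixed $\mathcal K$, the likelihood ratio of this smaller sample with respect to the null model has second moment $\exp(|\mathcal K|\Delta^2)$. This is $e^{o(n)}$ when $|\mathcal K|\le k_*$, and there are $e^{o(n)}$ such sets. By Cauchy–Schwarz and a union bound, any property of the search up to $S_m$ that fails with exponentially small probability under the null model therefore holds w.h.p. on $\{k_m\le k_*\}$.

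We apply this to two properties. The first is (23). For a null sample of size $\gamma_1n+o(n)$, the factor $1-\kappa$ in (23) becomes the smaller factor $1-\kappa/\gamma_1$. So the bound remains valid as written.

The second property is
$$ne'M_m^{-1}e=\frac n{m-v}+o_e(1).$$
To prove it under the null model, note that $e'M_m^{-1}e$ is a diagonal entry of $(m\hat\Sigma_m)^{-1}$, whose law is orthogonally invariant. This matrix is a principal block of $M_m^{-1}$. On $E_n$ it has norm $O(n^{-1})$ and trace $t_m+O(n^{-1})$, by (10) and (A.2). Given its eigenvalues, the entry is a quadratic form in a uniform unit vector. Concentration on the sphere and (11) prove the property.

Consequently, w.h.p. and uniformly over the steps $m\le n\gamma$ with $k_m\le k_*$,
$$\theta_m=\{1+o(1)\}\,\tau_m\sqrt{(\lambda/2)\log n}.\tag{26}$$

*Step 2: the swept region has small $P_1$-mass.* For $l\le n\gamma$, (12) gives
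$$\xi P_0(R_{l+1})\ge P(R_{l+1})-(1-\xi)\ge c>0\quad\text{w.h.p.}$$
By Chebyshev's inequality, $\tilde\beta_l\le C$ at all these steps.

Suppose that $m\le n\gamma$ and $k_m\le k_*$, so that (26) holds up to step $m$. Divide the steps into about $n^{\eta/2}$ blocks of equal length. By (15) with $r$ large, the probability that $X$ oscillates by more than $1$ in some block is at most $n^{-1}$.

The weights in Lemma 3(b) are positive, so Chernoff's bound gives
$$P(X_l\le-u)\le\exp\{-u^2/(2\operatorname{Var}X_l)\},\qquad u>0.$$
Apply this at the first step of each block, and use (14) and (26). Since $\tau_l\ge\tau_0-o(1)$,
$$P_1(R_{m+1}^c)\le n^{\eta/2-\lambda\tau_0/4+o(1)}+O(n^{-1})\le\pi_*.\tag{27}$$

*Step 3: small mass implies few entrants.* For an outlier $i$ that enters at step $l$, put $\pi_i=P_1(R_{l+1}^c)$. Condition on all the other units and run the search without $i$, setting its final boundary value to $+\infty$. Order the points $\omega$ first by the step at which they are swept in this search, and then by the value of $q$ at that step.

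The searches with and without $i$ agree until $i$ enters. So $R_{l+1}^c$ is exactly the set of points that come no later than $\omega_i$ in this order. Thus $\pi_i$ is a distribution function evaluated at its own random variable, and
$$\Pr(\pi_i\le\pi_*\mid\iota_i=1)\le\pi_*.$$
As $n\pi_*=o(k_*)$, Markov's inequality shows that w.h.p. at most $k_*$ outliers have $\pi_i\le\pi_*$.

We conclude by induction, starting from $k_{m_0}=0$. If $k_m\le k_*$, then (27) holds. All outliers in $S_{m+1}$ then have $\pi_i\le\pi_*$, and so $k_{m+1}\le k_*$. Hence w.h.p. both bounds hold for all $m\le n\gamma$.

This proves the bound on the number of outliers and verifies Assumption 2. By Step 1, the hypothesis of Lemma 8 holds as well. Lemma 8 and Proposition 1 finish the proof. □

Theorem 2 allows a comparison with the radius process [8]. Suppose that the estimates from the clean initial subset are kept fixed. By (14), the standardized distances of the outliers are then shifted by $\theta_{m_0}\sim\tau_0\Delta^2/\sqrt{2v}$, against noise of bounded variance. The fixed estimates therefore separate all but a vanishing proportion of the units as soon as $\Delta^4/v\to\infty$. When $\Delta^4/v\to\infty$ but $\lambda<\lambda_c$, the two groups are thus separated at the first step of the FS, and updating the fit destroys this separation.

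## 5. Performance of the order-statistic envelopes

Up to a factor $1+O(n^{-1})$, the level-$\alpha$ envelope of [17] for $d^2_{\min}(m)$ is
$$c_{m/n}\,\frac{vm}{m-v}\,F^{-1}_{v,m-v}(u_{m,\alpha}).\tag{28}$$
Here $F_{v,m-v}$ is the $F$ distribution function, $u_{m,\alpha}$ is the $\alpha$-quantile of $\mathrm{Beta}(m+1,n-m)$, and $c_\gamma=\gamma/F_{\chi^2_{v+2}}(\chi^2_{v,\gamma})$ is the truncation factor used in [4].

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $z_\gamma=\Phi^{-1}(\gamma)$ and $\tau=1-\kappa/\gamma$. When $m/n\to\gamma$, the central limit theorem gives
$$c_{m/n}=1+\sqrt{2/v}\,\{\phi(z_\gamma)/\gamma+o(1)\},\qquad F^{-1}_{v,m-v}(u_{m,\alpha})=1+\sqrt{2/(v\tau)}\,\{z_\gamma+o(1)\}.$$
On the scale (4), the envelope therefore converges, for every fixed $\alpha\in(0,1)$, to
$$L_{\rm env}(\gamma)=\sqrt\tau\,z_\gamma+\tau\phi(z_\gamma)/\gamma.$$

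**Corollary 1.** *Under the assumptions of Theorem 1, with $f=(\gamma-\gamma_0)/(1-\gamma_0)$,*
$$L(\gamma)\le\sqrt\tau\,\Big\{z_f+\frac{1-\gamma_0}{\gamma-\kappa}\,\phi(z_f)\Big\}.\tag{29}$$
*For all $\gamma$ sufficiently close to $1$, the right side is strictly below $L_{\rm env}(\gamma)$. At each such $\gamma$, and for every fixed $\alpha\in(0,1)$, w.h.p. $d^2_{\min}(\lfloor n\gamma\rfloor)$ lies below the level-$\alpha$ envelope.*

**Proof.** The event $T>\gamma$ has probability $1-f$ and implies $Y(\gamma)>\beta(\gamma)$. Hence $\beta(\gamma)\le\sqrt\tau z_f$. Among events of probability $1-f$, the upper tail maximizes the integral of $Y(\gamma)$, so
$$\mathrm E\{Y(\gamma);T>\gamma\}\le\sqrt\tau\phi(z_f).$$
With (22), this gives (29). As $\gamma\uparrow1$, Mills' ratio yields $z_\gamma-z_f\sim-\log(1-\gamma_0)/z_\gamma$, whereas $\phi(z_f)=o(1/z_\gamma)$. The last assertion follows from Theorem 1(b). □

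A band between two such envelopes thus has limiting coverage zero late in the search. The discrepancy can also be large earlier. For $\kappa=\gamma_0=1/2$ and $\gamma=3/4$, (29) gives $L\le0.461$, while $L_{\rm env}>0.530$.

The classical approximation is recovered by formally setting $\kappa=\gamma_0=0$. Then $Y$ is constant in time, $\beta(\gamma)=z_\gamma$ and $K(\gamma)=\phi(z_\gamma)/\gamma$, so that $L=L_{\rm env}$. In proportional dimension, $\beta$ takes the place of the order-statistic quantile and $K$ takes the place of the truncation correction.

## 6. Discussion and open issues

For normal data in proportional dimension, we have found the limit of the forward plot and of the trajectories of the outside units. We have also found the exact separation at which a search with a clean start and $\gamma_0>\kappa$ stops masking a shifted cluster. The threshold $\lambda_c$ diverges as $\gamma_0\downarrow\kappa$. In this regime, therefore, the size of the clean start matters, and not only its freedom from outliers.

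Several questions remain. We have not obtained the fluctuations of the plot around $L$, which would be needed for analytic envelopes of a prescribed level. Our results do not cover starts selected from the data by a robust criterion, the critical case $\lambda=\lambda_c$, or contamination when $\gamma_0=\kappa$. Normality is used essentially in Lemmas 6 and 7, so non-normal models will require a further idea.

## Appendix. Proofs

**Proof of Lemma 1.** Outside an event of exponentially small probability, we have $\|Z\|\le3\sqrt n$, the upper bound on $\sum_ix_i^\circ x_i^{\circ\prime}$ holds, and $W_{S_{m_0}}'W_{S_{m_0}}\succeq(m_0/2)I$. We work on this event.

Let $\Pi_S$ be the projection on the columns of $W_S$. Given $W$, the matrix $(I-\Pi_S)Z_S$ is a standard Gaussian $(l-2)\times p$ matrix in a suitable basis. Suppose that its smallest singular value is at most $t\sqrt n$. Then some point $a$ of a fixed $t$-net of the unit sphere has $|(I-\Pi_S)Z_Sa|\le4t\sqrt n$.

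The net can be chosen with at most $(3/t)^p$ points, and each has probability at most $(Ct)^{l-2}$ of satisfying this inequality. A union bound over the net and over $S$ gives a total probability of at most $C^nt^{\varepsilon n-1}$. For small fixed $t$, this is below $e^{-n}$.

Thus $|W_S\alpha+Z_Sa|\ge t\sqrt n|a|$ for all $S,\alpha,a$. Since $|Z_Sa|\le3\sqrt n|a|$, it follows that
$$|W_S\alpha+Z_Sa|^2\ge c\,(|W_S\alpha|^2+n|a|^2).$$
The initial units give $|W_S\alpha|^2\ge cn|\alpha|^2$. Furthermore,
$$k_S\Delta^2\alpha_2^2\le2|W_S\alpha|^2+2\sum_i(\alpha_1+\alpha_2\zeta_i)^2\le C|W_S\alpha|^2.$$
These three inequalities prove (10).

For (11), put $g(u)=1/\max(u,c)$, with $c$ as in (10). The map $Z\mapsto g(A_S/n)$ is $Cn^{-1/2}$-Lipschitz in the Frobenius norm. Indeed, it is a diagonal block of the Lipschitz function $u\mapsto g(u^2)$ applied to
$$n^{-1/2}\begin{pmatrix}0&Z_S\\Z_S'&0\end{pmatrix},$$
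and Lipschitz functions of symmetric matrices are Lipschitz in that norm.

Let $V$ be a fixed symmetric matrix with $\|V\|\le C$. The functions
$$F=n^{-1}\operatorname{tr}\{Vg(A_S/n)\}\qquad\text{and}\qquad F=n^{-1}\operatorname{tr}\{g(A_S/n)g(A_{S'}/n)\}$$
are then $(C/n)$-Lipschitz in $Z$. Gaussian concentration gives
$$\Pr(|F-\mathrm EF|>u)\le2\exp(-cn^2u^2).\tag{A.1}$$

When (10) holds, these functions equal $\operatorname{tr}(VA_S^{-1})$ and $n\operatorname{tr}(A_S^{-1}A_{S'}^{-1})$. The latter variables have polynomially bounded second moments, because the diagonal entries of $A_S^{-1}$ are inverse $\chi^2_{l-p+1}$ variables. Truncation therefore changes the means by an exponentially small amount.

The untruncated means follow from the Wishart identities
$$\mathrm EA_S^{-1}=\frac I{l-v},\qquad\mathrm E(A_S^{-1}\mid A_{S'})=\frac{m-v}{l-v}A_{S'}^{-1},\qquad\mathrm E\operatorname{tr}A_{S'}^{-2}=\frac{p(m-1)}{(m-p)(m-p-1)(m-p-3)}.$$
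The middle identity holds because $A_{S'}^{-1/2}A_SA_{S'}^{-1/2}$ is orthogonally invariant and independent of $A_{S'}$. The resulting means agree with the centerings in (11) up to $O(n^{-1})$. Take $u=n^{-1/4}/2$ in (A.1), and sum over the at most $3^n$ pairs $S\subset S'$. □

**Proof of Lemma 3.** Block inversion gives
$$M_m^{-1}=\operatorname{diag}(0,A_m^{-1})+\Lambda_m,\qquad0\preceq\Lambda_m\preceq M_m^{-1},\qquad\operatorname{rank}\Lambda_m=2.\tag{A.2}$$
Consequently,
$$\rho_m=s_m\big(x^{\circ\prime}\Lambda_mx^\circ+2\iota\Delta\,e'M_m^{-1}x^\circ\big).$$
By (10), $\|M_m^{-1}\|\le C/n$. A linear form in $x^\circ$ with a unit coefficient vector exceeds $\log n$ in modulus with probability at most $\exp(-c\log^2n)$. Outside such events,
$$|\rho_m|\le Cn^{-1/2}(\log^2n+\Delta\log n)\le n^{-1/5}.$$
The bound on $\theta_m$ also follows from (10).

Write $X_m=z'G_mz-\operatorname{tr}G_m$, with $G_m=s_mA_m^{-1}$. Then $\|G_m\|\le Cn^{-1/2}$ and $\|G_m\|_F\le C$, so the Hanson–Wright inequality completes (a). By (11), for $l\le m$,
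$$\operatorname{Cov}(X_l,X_m)=2s_ls_m\operatorname{tr}(A_l^{-1}A_m^{-1})=\frac{l-v}l+o(1).$$
This is the covariance of $Y$ in the limit.

The matrix $A_m^{-1}-A_l^{-1}$ has rank at most $m-l$ and norm $O(n^{-1})$. Also, $|s_m-s_l|\le C(m-l)n^{-1/2}$. Hence
$$\|G_m-G_l\|_F^2\le C(m-l)/n.$$
The $L^r$ norm of a centered Gaussian quadratic form is at most $C_r$ times its $L^2$ norm. Dyadic chaining now gives (15), which proves (b) and tightness.

If $G$ is a fixed linear combination of finitely many $G_m$, then $\|G\|\to0$ and $\|G\|_F$ is bounded. Diagonalizing $G$ shows that
$$\mathrm E\exp\big[\mathrm i\{z'Gz-\operatorname{tr}G+t\,a'z\}\big]=\exp\{-\operatorname{tr}G^2-t^2/2+o(1)\}.$$
Since $(\zeta,\iota)$ is independent of $z$, this proves (c).

For (d), take arbitrary sequences of data sets, vectors and thresholds. By (a), (c) and the Skorokhod representation, we may assume that $X+\rho$ converges uniformly to $Y$, jointly with $(a'z,\zeta,\iota)$. Given $\iota$, the variable
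$$\min_{l\le j<m}\{Y(j/n)-c_{j,\iota}\}$$
is the sum of $Y(l/n)$ and an independent variable. Its density is therefore bounded, uniformly in the thresholds.

It follows that $R'$ agrees with the event that this minimum is positive, outside a set of vanishing probability. That event, together with $(\zeta,\iota)$, is independent of the standard normal limit of $a'z$. All four integrands have bounded second moments, so their integrals tend to zero. □
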